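# PARAMETRIC WELL-POSEDNESS FOR VECTOR VARIATIONAL INEQUALITIES AND VECTOR OPTIMIZATION ON UNBOUNDED SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fang and Huang proved that, on a bounded closed convex set, a differentiable convex vector optimization problem is parametrically well-posed if and only if its Stampacchia vector variational inequality is. We show that for the Minty inequality this equivalence holds on every closed convex subset of a Banach space, with no continuity in the parameter. For the Stampacchia inequality and jointly continuous objectives, we replace boundedness by two asymptotic conditions on the feasible set. In weakly compactly generated spaces, which include all separable and all reflexive spaces, we prove that these conditions characterize the sets on which the equivalence holds for all such objectives. An application is given to vector optimization with a variational inequality constraint.

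2020 *Mathematics Subject Classification*: 49J40, 49K40, 90C29, 90C31.

*Key words and phrases*: Vector variational inequality, Vector optimization, Parametric well-posedness, Asymptotic compactness.

## 1. Introduction

A variational problem is well-posed when its approximate solutions are forced to approach its exact solutions. The idea goes back to Tykhonov [19] for minimization problems, and Lucchetti and Patrone [17] carried it over to variational inequalities. Lignola and Morgan [15] introduced a parametric notion in which the inequality may be violated by a constant $\epsilon$, uniformly over the feasible set $K$. Fang and Huang [12] extended this notion to Stampacchia and Minty vector variational inequalities; for later developments see, e.g., [11, 14]. Their main result [12, Theorems 3.7–3.10] says that, for a differentiable convex objective and a *bounded* set $K$, the Stampacchia inequality and the vector optimization problem are parametrically well-posed at the same time. For the Minty inequality they obtained one implication [12, Theorems 3.5 and 3.6].

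Boundedness can be avoided by changing the definition so that the tolerance grows with the distance to the test point. This is done in [17], by Del Prete, Lignola and Morgan [8], and, for vector problems, by Crespi, Guerraggio and Rocca [7]. In finite dimensions, well-posedness of convex vector problems can also be derived from coercivity, as in Deng [9]. To our knowledge, the sets on which the equivalence of [12] holds with its original definitions have not been determined, even for one objective.

This paper addresses that question. For differentiable convex objectives we first prove that the Minty inequality and the optimization problem are parametrically well-posed at the same time on every closed convex set (Theorem 3.1). We then prove the Stampacchia equivalence for jointly continuous objectives under two conditions (K1) and (K2) on $K$ (Theorem 3.2). These conditions hold for bounded sets, finite-dimensional sets, paraboloids and some infinite-dimensional cones. In weakly compactly generated spaces they are also necessary. In the same spaces, boundedness is the exact condition if the dependence on the parameter is arbitrary. Condition (K1) alone is exact for well-posedness with unique solutions if the objective is jointly continuous and its derivatives are compact operators that are norm continuous in the parameter (Theorem 4.3).

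## 2. Preliminaries and Notations

In what follows, $P$ is a nonempty metric space and $K$ is a nonempty closed convex subset of a real Banach space $X$. Its recession cone is $K_\infty=\{d\in X:K+d\subset K\}$. The real Banach space $Y\neq\{0\}$ is ordered by a pointed closed convex cone $C$, so that $a\le_C b$ means $b-a\in C$. We fix $e\in\operatorname{int}C$ and put
$$\xi(y)=\min\{t\in\mathbb R: y\le_C te\},\qquad y\in Y.$$
The function $\xi$ is continuous, sublinear and nondecreasing. Moreover, $\xi(y)\le t$ iff $y\le_C te$, and $\xi(y)<t$ iff $te-y\in\operatorname{int}C$ (see [16]).

Let $F:P\times K\to Y$ and $A:P\times K\to L(X,Y)$. We always assume that each $F(p,\cdot)$ is continuous and that
$$\lim_{t\downarrow0}\frac{F(p,x+t(y-x))-F(p,x)}{t}=\langle A(p,x),y-x\rangle,\qquad\forall x,y\in K.$$
This holds with $A=F'_x$ if $F(p,\cdot)$ is Fréchet differentiable, or continuous and Gâteaux differentiable, near $K$.

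**Definition 2.1.** The mapping $F$ is called

(i) *convex* if $F(p,(1-t)x+ty)\le_C(1-t)F(p,x)+tF(p,y)$ for all $p\in P$, $x,y\in K$, $t\in[0,1]$;

(ii) *jointly continuous* if it is continuous on $P\times K$;

(iii) *regular* if it is jointly continuous, every $A(p,x)$ is a compact operator, and $A(\cdot,x)$ is norm continuous for every $x\in K$.

For example, $F$ is regular if $\dim Y<\infty$ and $P$ is a single point.

For $\epsilon\ge0$ define
$$W(p,\epsilon)=\{x\in K:\ \xi(F(p,y)-F(p,x))\ge-\epsilon,\ \forall y\in K\},$$
$$S(p,\epsilon)=\{x\in K:\ \xi(\langle A(p,x),y-x\rangle)\ge-\epsilon,\ \forall y\in K\},$$
$$M(p,\epsilon)=\{x\in K:\ \xi(\langle A(p,y),y-x\rangle)\ge-\epsilon,\ \forall y\in K\}.$$
Since $\xi(-a)\ge-\epsilon$ iff $a-\epsilon e\notin\operatorname{int}C$, these are the approximate solution sets used in [12]. They belong, respectively, to the vector optimization problem VOP($p$), the Stampacchia inequality VVI($p$) and the Minty inequality MVVI($p$). For $\epsilon=0$ we write $W(p)$, $S(p)$, $M(p)$. Thus $W(p)$ is the weakly efficient set. The three families indexed by $p\in P$ are denoted by VOP, VVI and MVVI.

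**Definition 2.2.** See [12]. Let $p_n\to p$. A sequence $\{x_n\}$ is *minimizing* for VOP($p$), corresponding to $\{p_n\}$, if $x_n\in W(p_n,\epsilon_n)$ for some $\epsilon_n\to0$. *Approximating* sequences for VVI($p$) and MVVI($p$) are defined in the same way with $S$ and $M$.

**Definition 2.3.** See [12]. VOP is *parametrically well-posed in the generalized sense* if, for every $p\in P$, the set $W(p)$ is nonempty and every minimizing sequence for VOP($p$), corresponding to any $p_n\to p$, has a subsequence converging to a point of $W(p)$. It is *parametrically well-posed* if, in addition, every $W(p)$ is a singleton. The same terms apply to VVI and MVVI, with approximating sequences.

In the singleton case the whole sequence converges. In both cases the solution sets are compact. After dropping finitely many terms, we may always take $\epsilon_n=\tau_n^2$ with $\tau_n\in(0,1)$.

We shall use the sections
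$$D(p,x)=\{y\in K:F(p,y)\le_C F(p,x)\}$$
and two consequences of the subadditivity of $\xi$. First, if $a\in Y$ and $g=\xi(F(p,\cdot)-a)$, then
$$\xi(F(p,y)-F(p,x))\ge g(y)-g(x),\qquad\forall x,y\in K.\tag{1}$$
Second, for $y\in K$ and $\delta\ge0$,
$$x\in W(p,\epsilon),\quad F(p,y)\le_C F(p,x)+\delta e\quad\Longrightarrow\quad y\in W(p,\epsilon+\delta).\tag{2}$$

## 3. Parametric Well-posedness on Unbounded Sets

We treat the Minty inequality first and then the Stampacchia inequality. The equality of solution sets in the next lemma is classical (see [13]).

**Lemma 3.1.** *We always have $W(p)\subset S(p)$. If $F$ is convex, then*
$$S(p,\epsilon)\subset W(p,\epsilon)\subset M(p,\epsilon)\quad\text{and}\quad S(p)=W(p)=M(p),$$
*and every $x\in M(p,\epsilon)$ satisfies*
$$\xi\big(F(p,z)-F(p,(1-t)x+tz)\big)\ge-\frac{1-t}{t}\,\epsilon,\qquad\forall z\in K,\ t\in(0,1).\tag{3}$$

*Proof.* The inclusion $W(p)\subset S(p)$ follows by passing to the limit in difference quotients. If $F$ is convex, then
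$$\langle A(p,x),y-x\rangle\le_C F(p,y)-F(p,x)\le_C\langle A(p,y),y-x\rangle,\tag{4}$$
which gives the two inclusions. For $y=(1-t)x+tz$ we have $y-x=\frac t{1-t}(z-y)$. Hence (4) yields
$$\langle A(p,y),y-x\rangle\le_C\frac t{1-t}\big(F(p,z)-F(p,y)\big),$$
and (3) follows. Taking $\epsilon=0$ and $t\downarrow0$ in (3), we get $M(p)\subset W(p)$. ∎

**Lemma 3.2.** Browder [5]. *Let $H\subset X$ be nonempty, compact and convex. For $z\in H$ let $T(z)\subset H$ be nonempty and convex. If $\{z\in H:w\in T(z)\}$ is open in $H$ for every $w\in H$, then $z\in T(z)$ for some $z\in H$.*

**Theorem 3.1.** *Let $F$ be convex. Then MVVI is parametrically well-posed if and only if VOP is. The same is true in the generalized sense.*

*Proof.* By Lemma 3.1, it suffices to assume that VOP is parametrically well-posed in the generalized sense and to prove the same for MVVI.

*Step 1. For all $q\in P$ and $y\in K$, the set $D(q,y)$ meets $W(q)$.*

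Fix $s\in W(q)$ and $b\ge0$ with $F(q,y)-F(q,s)\le_C be$. Suppose that $y_k\in D(q,y)$ and $1<\|y_k\|\to\infty$, and put $t_k=\|y_k\|^{-1/2}$. By convexity and (2),
$$(1-t_k)s+t_ky_k\in W(q,t_kb).$$
This is a minimizing sequence whose norms tend to infinity, which is impossible. So $D(q,y)$ is bounded.

The function $g=\xi(F(q,\cdot)-F(q,y))$ is convex and continuous on $K$, so it has a continuous affine minorant. Since $\{g\le0\}=D(q,y)$ is bounded, $g$ is bounded below. By (1), a sequence minimizing $g$ is minimizing for VOP($q$). It therefore has a cluster point $w\in W(q)$, and $g(w)=\inf g\le0$.

*Step 2. If $\tau\in(0,1)$ and $x\in M(q,\tau^2)$, then $(1-\tau)x+\tau z\in W(q,\tau)$ for some $z\in H:=\overline{\operatorname{co}}\,W(q)$.*

The set $H\subset K$ is compact because $W(q)$ is. Suppose that there is no such $z$, and define
$$T(z)=\{w\in H:\ \xi\big(F(q,w)-F(q,(1-\tau)x+\tau z)\big)<-\tau\},\qquad z\in H.$$
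For each $z$, some $w\in K$ satisfies this strict inequality, and by Step 1 it can be taken in $W(q)$. Hence $T(z)\ne\emptyset$. The sets $T(z)$ are convex, and the sets $\{z:w\in T(z)\}$ are open by continuity. Lemma 3.2 gives $z\in T(z)$. This contradicts (3) with $t=\tau$ and $\epsilon=\tau^2$.

*Step 3.* Let $p_n\to p$ and $x_n\in M(p_n,\tau_n^2)$ with $\tau_n\to0$. The set $\bigcup_nW(p_n)$ is bounded. Otherwise, since each $W(p_n)$ is compact, we could select a minimizing sequence for VOP($p$) with norms tending to infinity. Step 2 thus gives a bounded sequence $\{z_n\}$ with
$$y_n:=(1-\tau_n)x_n+\tau_nz_n\in W(p_n,\tau_n).$$
A subsequence of $\{y_n\}$ converges to a point of $W(p)=M(p)$. The corresponding subsequence of $x_n=(y_n-\tau_nz_n)/(1-\tau_n)$ has the same limit. ∎

For the Stampacchia inequality we need two conditions on $K$.

**Definition 3.1.** The set $K$ satisfies

**(K1)** if, whenever $u_n\in K$ and $\|u_n\|\to\infty$, a subsequence of $\{u_n/\|u_n\|\}$ converges weakly to a nonzero vector;

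**(K2)** if, whenever $x_n,u_n\in K$, $0<t_n\to0$, $\{x_n\}$ is bounded and $\{x_n+t_nu_n\}$ converges in norm, $\{x_n\}$ has a norm convergent subsequence.

Condition (K1) is a familiar weak form of asymptotic compactness, closely related to the well-positioned sets of [1] and the finitely well-positioned sets of [18]. We have not met (K2) in the literature. Both conditions are invariant under translations and equivalent renormings.

**Example 3.1.** (i) Suppose that $K$ is asymptotically compact (see [20]), that is, (K1) holds with norm convergence. Then every bounded sequence $\{t_nu_n\}$ with $u_n\in K$ and $0<t_n\to0$ has a convergent subsequence, so (K2) holds too. This covers every $K$ contained in the sum of a bounded set and a finite-dimensional subspace. It also covers the paraboloid $\{(r,v)\in\mathbb R\times\ell^2:\|v\|^2\le r\}$.

(ii) The cone $\{(r,v)\in\mathbb R\times\ell^2:\|v\|\le r\}$ satisfies (K1), since the first coordinate of its unit vectors is bounded away from zero. It fails (K2): take $x_n=(1,-b_n)$, $u_n=n(1,b_n)$ and $t_n=1/n$, where $\{b_n\}$ is the unit vector basis.

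(iii) The smaller cone $\{(r,v):\|v\|\le r,\ v\ge0\}$ satisfies (K1) and is not asymptotically compact. It satisfies (K2), because the $\ell^2$-components of the $x_n$ are nonnegative and dominated by the terms of a convergent sequence, and so have uniformly small tails.

(iv) The space $\ell^2$ and its positive cone fail (K1).

**Lemma 3.3.** *Let $K$ satisfy* (K1).

(i) *If $u_n\in K$, $0<t_n\to0$, $\{t_nu_n\}$ is bounded and $\liminf\|t_nu_n\|>0$, then a subsequence of $\{t_nu_n\}$ converges weakly to some $d\in K_\infty\setminus\{0\}$.*

(ii) *Let $x_0\in K$ and $x_{k+1}=(1-t_k)x_k+t_ku_k$, where $u_k\in K$, $t_k\in[0,1]$ and $\sum t_k<\infty$. If $\{x_k\}$ is bounded, then it has a norm convergent subsequence.*

*Proof.* (i) We have $\|u_n\|\to\infty$, and we may assume that $\|t_nu_n\|$ has a positive limit. By (K1), a subsequence of $\{t_nu_n\}$ has a weak limit $d\ne0$. For $a\in K$, the point $a+d$ is the weak limit of the corresponding points $(1-t_n)a+t_nu_n$, so it lies in $K$.

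(ii) We first show that the subspace $N=K_\infty\cap(-K_\infty)$ is finite-dimensional. Let $\{a_n\}\subset N$ be bounded and bounded away from zero, and fix $a\in K$. Applying (i) to $\frac1n(a+na_n)$, we see that $\{a_n\}$ has a subsequence with a nonzero weak limit. If $\dim N=\infty$, we thus obtain a weakly convergent $\frac12$-separated sequence of unit vectors in $N$. Its consecutive differences are weakly null and bounded away from zero, a contradiction.

Let $Q$ be a bounded projection on $X$ with kernel $N$. Then $QK\subset K+N=K$. Since $\dim N<\infty$, it suffices to prove that $y_k=Qx_k$ is a Cauchy sequence. We have $y_{k+1}=(1-t_k)y_k+t_kQu_k$. By induction, for $k<m$,
$$y_m\in(1-s)y_k+sK,\qquad\text{where } s=1-\prod_{i=k}^{m-1}(1-t_i)\le\sum_{i\ge k}t_i.\tag{5}$$

Suppose that $\{y_k\}$ is not Cauchy. Then there are $m_j>k_j\to\infty$ with $\inf_j\|y_{m_j}-y_{k_j}\|>0$. By (5), $y_{m_j}-y_{k_j}=s_jw_j+o(1)$ with $w_j\in K$ and $0<s_j\to0$. By (i) we may assume that
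$$y_{m_j}-y_{k_j}\rightharpoonup d\in K_\infty\setminus\{0\}.$$
As $Qd=d$, we have $d\notin N$. So $a-d\notin K$ for some $a\in K$. Choose $\ell\in X^*$ with $\ell(a-d)<\inf_K\ell$. Then $\ell(d)>0$, and $\ell$ is bounded below on $K$. Hence, for some $c>0$,
$$\ell(y_{k+1})-\ell(y_k)=t_k\big(\ell(Qu_k)-\ell(y_k)\big)\ge-ct_k.$$
The sequence $\ell(y_k)+c\sum_{i<k}t_i$ is therefore nondecreasing and bounded. So $\{\ell(y_k)\}$ converges, which forces $\ell(d)=0$, a contradiction. ∎

The next lemma takes the place of the Ekeland principle used in [12]. Its proof follows the usual iteration for that principle (see [10], and [6] for asymmetric distances). Here a step from $y$ to $(1-t)y+tu$ is charged $t$, however distant $u\in K$ may be. Lemma 3.3(ii) replaces completeness.

**Lemma 3.4.** *Let $K$ satisfy* (K1), *let $\tau\in(0,1)$ and $x\in W(q,\tau^2)$, and let $D(q,x)$ be bounded. Then there is $u\in K$ such that*
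$$z:=(1-\tau)x+\tau u\in S(q,\tau)\cap D(q,x).$$

*Proof.* Put $g=\xi(F(q,\cdot)-F(q,x))$. Then $g$ is continuous, $g(x)=0$, $g\ge-\tau^2$ and $\{g\le0\}=D(q,x)$. Call $t\in[0,1]$ *admissible at* $y\in K$ if
$$g((1-t)y+tv)\le g(y)-\tau t\quad\text{for some }v\in K.$$
The value $t=0$ is always admissible. Let $\theta(y)$ be the supremum of the admissible values.

Set $x_0=x$. Given $x_k$, choose an admissible $t_k\ge\theta(x_k)/2$ with a corresponding $v_k\in K$, and put $x_{k+1}=(1-t_k)x_k+t_kv_k$. Summing the inequalities $\tau t_k\le g(x_k)-g(x_{k+1})$ gives $\sum t_k\le\tau$. In particular, $\theta(x_k)\to0$.

All $x_k$ lie in $D(q,x)$. As in (5), $x_k\in(1-s)x+sK$ for some $s\le\tau$, and this set is contained in the closed set $(1-\tau)x+\tau K$. By Lemma 3.3(ii), $\{x_k\}$ has a norm cluster point
$$z\in D(q,x)\cap\big((1-\tau)x+\tau K\big).$$

Let $v\in K$ and $t\in(0,1]$. If $g((1-t)z+tv)<g(z)-\tau t$, then by continuity $t$ is admissible at $x_k$ for infinitely many $k$. This contradicts $\theta(x_k)\to0$. Therefore, by (1),
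$$\xi\big(F(q,z+t(v-z))-F(q,z)\big)\ge-\tau t.$$
Dividing by $t$ and letting $t\downarrow0$, we obtain $z\in S(q,\tau)$. ∎

**Theorem 3.2.** *Let $F$ be convex, and assume one of the following:*

(a) *$K$ is bounded;*

(b) *$K$ satisfies* (K1) *and* (K2), *and $F$ is jointly continuous.*

*If one of VVI, VOP and MVVI is parametrically well-posed, then all three are. The same is true in the generalized sense.*

*Proof.* By Lemma 3.1 and Theorem 3.1, it suffices to assume that VVI is parametrically well-posed in the generalized sense and to prove the same for VOP. Condition (K1) holds in both cases, and Steps 1 and 2 use nothing else from (a) or (b).

*Step 1. Every section $D(q,x)$ is bounded.*

Suppose that $y_k\in D(q,x)$ and $\|y_k\|\to\infty$. We may assume that $y_k/\|y_k\|\rightharpoonup d\ne0$. Fix $s\in W(q)=S(q)$ and $r>0$. Put $h=\xi(F(q,\cdot)-F(q,s))$ and $t_k=r/\|y_k\|$. For large $k$,
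$$h((1-t_k)s+t_ky_k)\le t_kh(y_k)\le t_kh(x).$$
Being convex and continuous, $h$ is weakly lower semicontinuous on $K$. So $s+rd\in K$ and $h(s+rd)\le0$. By (2), $s+rd\in W(q)$ for every $r>0$. This contradicts the compactness of $S(q)$.

*Step 2. Truncation of a minimizing sequence.*

Let $p_n\to p$ and $x_n\in W(p_n,\tau_n^2)$ with $\tau_n\to0$. Lemma 3.4 gives $u_n\in K$ with
$$z_n=(1-\tau_n)x_n+\tau_nu_n\in S(p_n,\tau_n)\cap D(p_n,x_n).$$
Passing to a subsequence, we have $z_n\to s\in S(p)$. Fix $R>\operatorname{diam}S(p)$ and put
$$\rho_n=\frac{R}{\max\{R,\|x_n-z_n\|\}},\qquad y_n=z_n+\rho_n(x_n-z_n),\qquad t_n=\frac{\rho_n\tau_n}{1-\tau_n}.$$
Then $\{y_n\}$ is bounded and $0<t_n\to0$. The section $D(p_n,x_n)$ is convex, so it contains $y_n$, and (2) gives $y_n\in W(p_n,\tau_n^2)$. From $(1-\tau_n)(x_n-z_n)+\tau_n(u_n-z_n)=0$ we obtain
$$y_n+t_nu_n=(1+t_n)z_n\to s.\tag{6}$$

It now suffices to show that a subsequence of $\{y_n\}$ converges to some $\bar y\in W(p)$. Indeed, along it $\|y_n-z_n\|\to\|\bar y-s\|<R$, so that eventually $\rho_n=1$ and $x_n=y_n$.

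*Step 3.* In case (a), (6) gives $y_n\to s$. In case (b), (6) and (K2) give a subsequence with $y_n\to\bar y\in K$. For each $v\in K$, joint continuity allows us to pass to the limit in
$$\xi(F(p_n,v)-F(p_n,y_n))\ge-\tau_n^2.$$
Hence $\bar y\in W(p)$. ∎

When solutions are unique and $F$ is regular, (K2) is not needed.

**Theorem 3.3.** *Let $K$ satisfy* (K1), *and let $F$ be convex and regular. If one of VVI, VOP and MVVI is parametrically well-posed, then all three are.*

*Proof.* Again it suffices to pass from VVI to VOP. We keep the notation of Step 2 above, where now $S(p)=\{s\}$, and show that $y_n\to s$.

If this fails, then (6) and Lemma 3.3(i) give a subsequence with $y_n\rightharpoonup\bar y=s-d\in K$, where $d\ne0$. By regularity, $\langle A(p_n,\bar y),y_n-\bar y\rangle\to0$ in norm. For $v\in K$, (4) yields
$$-\tau_n^2\le\xi\big(F(p_n,v)-F(p_n,\bar y)-\langle A(p_n,\bar y),y_n-\bar y\rangle\big).$$
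The right side tends to $\xi(F(p,v)-F(p,\bar y))$. So $\bar y\in W(p)=\{s\}$, a contradiction. ∎

**Remark 3.1.** The equivalence of VVI and VOP in Theorem 3.2(a) is the result of [12]. Convexity is not listed in [12, Theorems 3.8 and 3.10], but the proofs use it through [12, Lemma 3.2]. It cannot be omitted from the generalized version. Take $K=[-1,1]$, $P=[0,1]$, $F(0,x)=x^3$, and $F(p,x)=x^2$ for $p>0$. Then VVI is parametrically well-posed in the generalized sense, with $S(0)=\{-1,0\}$, while $W(0)=\{-1\}$ and $W(1/n)=\{0\}$.

With joint continuity, the following remains true without convexity.

**Theorem 3.4.** *Let $K$ satisfy* (K1) *and* (K2), *let $F$ be jointly continuous, and let each $\xi(F(p,\cdot))$ be bounded below. Suppose that VVI is parametrically well-posed (respectively, in the generalized sense). Then VOP has the same property if and only if all its minimizing sequences are bounded.*

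*Proof.* Necessity is clear. For sufficiency, let $p_n\to p$ and $x_n\in W(p_n,\tau_n^2)$ with $\tau_n\to0$. The sections $D(p_n,x_n)$ are bounded for large $n$, since otherwise (2) would give an unbounded minimizing sequence. By Lemma 3.4 there are $u_n\in K$ such that a subsequence of $(1-\tau_n)x_n+\tau_nu_n$ converges. As $\tau_nx_n\to0$, (K2) gives a cluster point of $\{x_n\}$. It lies in $W(p)$ by joint continuity.

By (1) with $a=0$, minimizing sequences exist for every $p$, so $W(p)\ne\emptyset$. Finally, $W(p)\subset S(p)$, so $W(p)$ is a singleton whenever $S(p)$ is. ∎

## 4. Necessity of the Conditions on the Feasible Set

In this section $X$ is *weakly compactly generated*, that is, it is the closed linear span of a weakly compact set. Separable spaces and reflexive spaces have this property. We use it to construct the counterexamples, and we do not claim necessity in other spaces.

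**Lemma 4.1.** Amir and Lindenstrauss [3]. *A weakly compactly generated Banach space has an equivalent norm whose dual norm is strictly convex. Every bounded sequence in its dual has a weak$^*$ convergent subsequence.*

**Lemma 4.2.** Kadec and Pełczyński; see [2, Theorem 1.5.6]. *Let $B\subset X$ be bounded, with $0$ outside its norm closure. If $B$ contains no basic sequence, then its weak closure is weakly compact and does not contain $0$.*

We give $X$ the norm of Lemma 4.1. The following smoothing fact is standard.

**Lemma 4.3.** *Let $g:X\to[0,\infty]$ be convex with $g(0)=0$. Then*
$$f(x)=\inf_{z\in X}\{g(z)+\tfrac12\|x-z\|^2\}$$
*is convex, Lipschitz on bounded sets and Gâteaux differentiable.*

*Proof.* The function $f$ is convex and $0\le f\le\frac12\|\cdot\|^2$, so it is Lipschitz on bounded sets. Its conjugate $f^*=g^*+\frac12\|\cdot\|_*^2$ is strictly convex on its domain, and it is finite and affine on each $\partial f(x)$. Thus $\partial f(x)$ is a singleton. ∎

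In particular, $\frac12\|\cdot\|^2$ and $\frac12\operatorname{dist}(\cdot,E)^2$, for a closed subspace $E$, are Gâteaux differentiable.

All examples below have $Y=\mathbb R$, $C=\mathbb R_+$ and $e=1$. After a translation they also have $0\in K$ and a convex objective $f=F(p,\cdot)$ with $f\ge0=f(0)$. Then $0\in S(p)$. Testing the inequality with $y=0$ and with $y=u$ shows that every $x\in S(p,\epsilon)$ satisfies
$$0\le f(x)\le\langle f'(x),x\rangle\le\epsilon\qquad\text{and}\qquad\langle f'(x),u\rangle\ge-\epsilon,\quad\forall u\in K.\tag{7}$$

**Theorem 4.1.** *If $K$ fails* (K1), *then there is a continuous, convex, Gâteaux differentiable $f:X\to\mathbb R$ such that, for $F(p,\cdot)\equiv f$, VVI is parametrically well-posed while VOP is not parametrically well-posed even in the generalized sense.*

*Proof.* We may assume that $0\in K$. There are $u_n=r_nb_n\in K$ with $1\le r_n\to\infty$ and $\|b_n\|=1$ such that no subsequence of $\{b_n\}$ has a nonzero weak limit. Note that $b_n\in K$. By Lemma 4.2 and the Eberlein–Šmulian theorem, we may assume that $\{b_n\}$ is basic.

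Let $E$ be its closed span, let $\Pi_j$ be the partial sum projections on $E$, and put $\beta=\sup\|\Pi_j\|$. Extend the coordinate functionals to $b_n^*\in X^*$ with $\|b_n^*\|\le2\beta$. Choose $\psi_i$ in the unit ball of $E^*$ with $\|y\|=\sup_i\psi_i(y)$ on $E$. Let $\Gamma\subset X^*$ consist of one norm preserving extension of each $\psi_i\circ\Pi_j$, together with its negative. Then $\Gamma$ is countable and symmetric, each $g\in\Gamma$ has norm at most $\beta$ and vanishes on all but finitely many $b_n$, and
$$\|y\|\le\sup_{g\in\Gamma}g(y),\qquad\forall y\in E.\tag{8}$$

List $\Gamma$ as $g_1,g_2,\dots$, with every element occurring infinitely often. Put $c_k=2^{-k^2}$, so that $\sum_{j>k}c_j\le4^{-k}c_k$. Choose $n_1<n_2<\cdots$ with
$$g_j(b_{n_k})=0\quad(j\le k),\qquad r_{n_k}c_k\ge k^2.$$
Let $h_k=g_k-\frac1kb^*_{n_k}$. Then $\|h_k\|\le3\beta$, $h_k(b_{n_k})=-1/k$, and $h_j(b_{n_k})=0$ for $j<k$. Define
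$$f(x)=\tfrac12\operatorname{dist}(x,E)^2+\tfrac12\sum_{k}c_kh_k(x)^2.$$
This function is continuous, convex and Gâteaux differentiable. Its first term is invariant under translations by $E$. So, for fixed $x$ and $k\to\infty$,
$$\langle f'(x),u_{n_k}\rangle=r_{n_k}\Big(-\frac{c_k}{k}h_k(x)+\sum_{j>k}c_jh_j(x)h_j(b_{n_k})\Big)=-\frac{r_{n_k}c_k}{k}\big(g_k(x)+o(1)\big).$$

Let $x\in S(p,\epsilon)$. If $g(x)>0$ for some $g\in\Gamma$, then the last expression tends to $-\infty$ along the indices with $g_k=g$, contrary to (7). By symmetry, every $g\in\Gamma$ vanishes at $x$. By (8), $\|y\|\le\beta\|y-x\|$ for all $y\in E$. Together with (7), this gives
$$\|x\|\le(1+\beta)\operatorname{dist}(x,E)\le(1+\beta)\sqrt{2\epsilon}.$$
Thus VVI is parametrically well-posed, and $W(p)=S(p)=\{0\}$.

On the other hand, $f(b_{n_k})\le\frac92\beta^2\sum_{j\ge k}c_j\to0$. So $\{b_{n_k}\}$ is a minimizing sequence of unit vectors. ∎

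Suppose next that (K2) fails for $x_n,u_n,t_n$. The limit $s$ of $x_n+t_nu_n$ is also the limit of $(1-t_n)x_n+t_nu_n$, so $s\in K$. Translating by $-s$, we arrive at
$$0,x_n,u_n\in K,\qquad0<t_n\to0,\qquad v_n:=t_nu_n\text{ is bounded},\qquad x_n+v_n\to0,\tag{9}$$
where neither $\{x_n\}$ nor $\{v_n\}$ has a convergent subsequence.

**Theorem 4.2.** *If $K$ satisfies* (K1) *but not* (K2), *then there is a continuous, convex, Gâteaux differentiable $f:X\to\mathbb R$ such that, for $F(p,\cdot)\equiv f$, VVI is parametrically well-posed in the generalized sense and VOP is not.*

*Proof.* We start from (9). By Lemma 3.3(i) we may assume that $v_n\rightharpoonup d$. Then $x_n\rightharpoonup-d$, so the segment $I=[-d,0]$ lies in $K$. Let
$$\Sigma=\Big\{\alpha=(\alpha_n)_{n\ge0}:\ \alpha_n\ge0,\ \sum_{n\ge1}\alpha_n\le\alpha_0\le1\Big\},$$
$$z(\alpha)=-\alpha_0d-\sum_{n\ge1}\alpha_n(v_n-d),\qquad c(\alpha)=\sum_{n\ge1}\alpha_nt_n.$$
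The set $\Sigma$ is convex and compact in the product topology. The affine map $z$ is continuous into the weak topology because $v_n-d\rightharpoonup0$, and $c$ is continuous because $t_n\to0$. Hence the minimum in
$$f(x)=\min_{\alpha\in\Sigma}\{c(\alpha)+\tfrac12\|x-z(\alpha)\|^2\}$$
is attained. Lemma 4.3 applies to $f$, with $g(y)=\inf\{c(\alpha):z(\alpha)=y\}$. Moreover $f\ge0$ and $f=0$ on $I$, so $I\subset S(p)$.

Let $x\in S(p,\epsilon)$ with $\epsilon<1$, and let $\alpha$ attain the minimum. Suppose that $\alpha_n>0$ for some $n\ge1$. For $0<r\le\alpha_n$, decrease both $\alpha_0$ and $\alpha_n$ by $r$. This keeps $\alpha$ in $\Sigma$, adds $rv_n$ to $z(\alpha)$, and subtracts $rt_n$ from $c(\alpha)$. Therefore
$$f(x+rv_n)\le f(x)-rt_n.$$
It follows that $\langle f'(x),u_n\rangle\le-1$, contrary to (7).

So $\alpha_n=0$ for all $n\ge1$, and (7) gives $\operatorname{dist}(x,I)\le\sqrt{2\epsilon}$. Since $I$ is compact, VVI is parametrically well-posed in the generalized sense.

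The choice $\alpha_0=\alpha_n=1$ shows that $f(-v_n)\le t_n$. As $f$ is Lipschitz on bounded sets, $f(x_n)\to0$. Thus $\{x_n\}$ is a minimizing sequence with no convergent subsequence. ∎

The last construction makes use of the parameter.

**Lemma 4.4.** *Assume* (9) *and $\liminf\|x_n\|>0$. Let $\{\phi_n\}\subset X^*$ be bounded with $\phi_n(v_n)=1$, and let $P=\{0\}\cup\{1/n:n\ge1\}$. Then there is a convex $F:P\times X\to\mathbb R$, continuous and Gâteaux differentiable in $x$, for which VVI is parametrically well-posed while VOP is not parametrically well-posed even in the generalized sense. If $\phi_n\to0$ weak$^*$, then $F$ is jointly continuous.*

*Proof.* Let $\omega_n(r)=r^2/2$ for $r\ge0$ and $\omega_n(r)=t_nr^2/2$ for $r<0$. Define
$$F(0,x)=\tfrac12\|x\|^2,\qquad F(1/n,x)=\tfrac12\|x-\phi_n(x)v_n\|^2+\omega_n(\phi_n(x)).$$
Let $x\in S(1/n,\epsilon)$ and $r=\phi_n(x)$. The first term of $F(1/n,\cdot)$ is constant in the direction $v_n$. So if $r<0$, then $\langle A(1/n,x),u_n\rangle=r$, and (7) gives $r\ge-\epsilon$. Also, by (7), $r\le\sqrt{2\epsilon}$ and $\|x-rv_n\|\le\sqrt{2\epsilon}$. Therefore
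$$\|x\|\le\sqrt{2\epsilon}+\max\{\epsilon,\sqrt{2\epsilon}\}\sup_m\|v_m\|.$$
The same bound holds on $S(0,\epsilon)$. Hence VVI is parametrically well-posed, with solution $0$ for every $p$.

The functions $F(1/n,\cdot)$ are Lipschitz on bounded sets, uniformly in $n$, and $F(1/n,-v_n)=t_n/2$. So $F(1/n,x_n)\to0$. Thus $\{x_n\}$ is minimizing for VOP($0$), and no subsequence converges to $0$.

Finally, if $\phi_n\to0$ weak$^*$, then $\phi_{n_k}(y_k)\to0$ whenever $n_k\to\infty$ and $\{y_k\}$ converges. This gives joint continuity at $p=0$. The other points of $P$ are isolated. ∎

Given a class of convex mappings $F$, with $P,Y,C,e$ arbitrary, we say that the *equivalence holds on $K$* if, for each $F$ in the class, VVI is parametrically well-posed exactly when VOP is. The *generalized equivalence* is defined in the same way, using well-posedness in the generalized sense.

**Theorem 4.3.** *Let $K$ be a nonempty closed convex subset of a weakly compactly generated Banach space.*

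(i) *For the class of all convex $F$, each of the two equivalences holds on $K$ if and only if $K$ is bounded.*

(ii) *For the class of jointly continuous convex $F$, each of the two equivalences holds on $K$ if and only if $K$ satisfies* (K1) *and* (K2).

(iii) *For the class of regular convex $F$, the equivalence holds on $K$ if and only if $K$ satisfies* (K1), *and the generalized equivalence holds if and only if $K$ satisfies* (K1) *and* (K2).

*Proof.* Sufficiency follows from Theorems 3.2 and 3.3. The objectives in Theorems 4.1 and 4.2 are regular. This proves (iii), and it shows that (K1) is necessary in (i) and (ii). Assume (K1) from now on.

(i) If $K$ is unbounded, Lemma 3.3(i) gives $d\in K_\infty\setminus\{0\}$. Translate $K$ so that $-d\in K$. Then (9) holds with $x_n=-d$, $u_n=nd$ and $t_n=1/n$. Lemma 4.4, with $\phi_n=\phi$ and $\phi(d)=1$, shows that both equivalences fail.

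(ii) Suppose that (K2) fails, and take the sequences in (9). We construct $\phi_n$ by a standard argument (compare [4]). Passing to a subsequence, we may assume that $\{v_n\}$ is $3c$-separated for some $c>0$. Only finitely many $v_n$ can lie within distance $c$ of a given finite-dimensional subspace, since their nearest points in it are bounded and $c$-separated. So, after a further extraction,
$$\operatorname{dist}(v_n,\operatorname{span}\{v_m:m<n\})\ge c,\qquad\forall n.$$
The Hahn–Banach theorem gives $\psi_n\in X^*$ with $\|\psi_n\|\le1/c$, $\psi_n(v_n)=1$, and $\psi_n(v_m)=0$ for $m<n$. By Lemma 4.1 we may assume that $\psi_n\to\psi$ weak$^*$. Then $\psi(v_m)=0$ for every $m$. Hence $\phi_n=\psi_n-\psi$ is weak$^*$ null and $\phi_n(v_n)=1$. By Lemma 4.4, both equivalences fail for a jointly continuous $F$. ∎

## 5. Well-posedness for Constrained Vector Optimization

Let $G:P\times K\to Y$ be continuous. Following [12, 15], consider the problem
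$$\text{VOPVVIC}\qquad\min_{(p,u)\in\Delta}G(p,u),\qquad\Delta=\{(p,u)\in P\times K:u\in S(p)\}.$$
Its weakly efficient set is
$$\Omega=\{\omega\in\Delta:\xi(G(\omega')-G(\omega))\ge0,\ \forall\omega'\in\Delta\}.$$

**Definition 5.1.** A sequence $\{(p_n,u_n)\}$ is *Minty minimizing* for VOPVVIC if $\operatorname{dist}(G(p_n,u_n),G(\Omega))\to0$ and $u_n\in M(p_n,\epsilon_n)$ for some $\epsilon_n\to0$.

For convex $F$, Lemma 3.1 shows that this includes the sequences defined with $S(p_n,\epsilon_n)$ or $W(p_n,\epsilon_n)$ in place of $M(p_n,\epsilon_n)$.

**Theorem 5.1.** *Let $P$ be compact and $F$ convex, and assume* (a) *or* (b) *of Theorem 3.2. If VVI is parametrically well-posed in the generalized sense, then $\Omega$ is nonempty and compact, and every Minty minimizing sequence has a subsequence converging to a point of $\Omega$. If $\Omega$ is a singleton, the whole sequence converges.*

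*Proof.* By Theorem 3.2, MVVI is parametrically well-posed in the generalized sense. Since $P$ is compact, every sequence $\{(p_n,u_n)\}$ with $u_n\in M(p_n,\epsilon_n)$ and $\epsilon_n\to0$ has a cluster point in $\Delta$. In particular, $\Delta$ is compact. The set $\Omega$ is closed in $\Delta$ and contains every minimizer of $\xi\circ G$ on $\Delta$. So $\Omega$ and $G(\Omega)$ are nonempty and compact.

If $\omega\in\Delta$ is a cluster point of a Minty minimizing sequence, then $G(\omega)\in G(\Omega)$, and hence $\omega\in\Omega$. The last assertion follows by applying this to every subsequence. ∎
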